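# A Rank Theorem for Exact Moment Aggregation in Smooth Dynamic Models with Finitely Many Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic oligopoly models often replace the states of $n$ firms with a few moments. This paper asks when the replacement is exact, meaning that today's moments determine the distribution of tomorrow's at every industry state. Firms move independently given the current industry state, with smooth, positive and persistent transition densities. The moments are sums of analytic functions, identify a single firm's state, and include a measure of dispersion. For scalar states, other regularity conditions can replace the last requirement.

With $I$-dimensional states, no continuous summary of dimension below $n$ determines the distribution of more than $I(I+3)/2$ such moments. If $n>I(I+3)$, an exact system of fewer than $n$ moments that includes a dispersion measure must, after a change of variables, consist of linear and quadratic moments of a locally linear Gaussian process. For scalar states and $n\ge5$, there are only three possibilities: one moment with exponential-affine transitions, two moments with Gaussian transitions, or at least $n$ moments.

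For Moment-based Markov Equilibrium (MME) with scalar states and $J\ge6$ firms, $J-1$ moments are known to be sufficient for correct beliefs. Under these assumptions, they are also necessary in every model outside the two exceptional families.

## 1 Introduction

Dynamic models with heterogeneous agents are often too large to solve unless the distribution of states is replaced by a few moments. Examples include the method of Krusell and Smith (1998), inclusive values in dynamic demand (Gowrisankaran and Rysman, 2012), and MME (Ifrach and Weintraub, 2017). In each, agents forecast future moments from current ones, although the moments need not follow a Markov process.

When are such forecasts correct? Ifrach and Weintraub (2017) obtained exactness in a model with constant returns to scale. Fukasawa (2023) asked what happens in general. He showed that, with $J$ firms and scalar states, $J-1$ power sums make MME equivalent to Markov Perfect Equilibrium (MPE). Those power sums encode the whole list of rivals' states, so they do not reduce the dimension. One might hope that, in a given model, five or ten well-chosen moments would be exact however many firms there are.

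This study shows that the hope fails for smooth models with persistent states. Let there be $n$ firms with $I$-dimensional states. Consider analytic moments that identify a single firm's state and include a measure of dispersion, such as the variance. There are three main results.

1. **Rank bound.** If more than $I(I+3)/2$ moments are to be forecast, any continuous summary that determines their distribution has dimension at least $n$. The summary may contain quantiles, concentration indices, or the output of a neural network.
2. **Classification.** If $n>I(I+3)$ and fewer than $n$ moments forecast themselves exactly, then in suitable coordinates the transition is locally a Gaussian vector autoregression. The moments are the means and a space of second moments that forms a Jordan algebra.
3. **Scalar states.** If $n\ge5$, an exact system has one moment, two moments, or at least $n$. One moment forces exponential-affine transitions, and two force Gaussian ones. Here the dispersion requirement is unnecessary for one moment, and can otherwise be replaced by condition (b) in Section 3.

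For scalar states, an exact reduction therefore uses at most three functions, counting the constant. This is a dynamic counterpart of the rank-three theorem of Gorman (1981).

The results concern exact forecasts. They do not say that a few moments give a poor approximation. Nor do they rule out special profit functions for which incorrect beliefs lead to correct decisions.

Section 2 reviews earlier work. Section 3 states the mathematical results, Section 4 applies them, and Section 5 concludes. Appendix A treats compact state spaces and exit, where no smoothness is needed. Appendix B contains the proofs.

## 2 Literature

First, this study relates to representations of symmetric functions by sums. Fukasawa (2023) gave a sufficient number of moments. Wagstaff et al. (2022) showed that *some* continuous symmetric functions of $n$ scalars require $n$ continuous sums. Such worst-case bounds leave open what a given model requires. The bounds below hold for each model that satisfies the assumptions.

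Second, it relates to exact aggregation and sufficiency. Gorman (1981) derived his rank bound from Slutsky symmetry. The Pitman–Koopman–Darmois theorem (Koopman, 1936) describes when a sample can be reduced to a fixed number of statistics. Our notion of closure is lumpability in the sense of Kemeny and Snell (1960). It is familiar that exponential-affine transitions (Duffie et al., 2003; Darolles et al., 2006) are preserved by summing independent copies, and that rotation invariance closes the first two moments of Gaussian autoregressions. The contribution here is the converse.

The closest mathematical results come from term-structure theory. Filipović (2002) showed, under regularity conditions, that polynomial term structures driven by diffusions have degree at most two. Chen et al. (2004) showed that conservative continuous-time quadratic processes are Ornstein–Uhlenbeck processes. Continuous-time affine processes have been studied on quadratic state spaces (Spreij and Veerman, 2012), symmetric cones (Cuchiero et al., 2016), and compact sets (Krühner and Larsson, 2018). These studies start from a polynomial or affine structure and work with a generator. We have a single discrete-time transition, and neither its form nor that of the moments is given.

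Two ideas in the proofs are borrowed. The use of entire functions to study factorizations of probability laws is classical (Linnik and Ostrovskii, 1977). The link between Jordan algebras and linear spaces of inverse covariance matrices is due to Seely (1971) and Jensen (1988).

## 3 Exact aggregation of dynamics by moments

Let $\Omega\subset\mathbb R^I$ be open and connected. An industry state is $\mathbf x=(x_1,\dots,x_n)\in\Omega^n$. Given $h:\Omega\to\mathbb R^K$, define

$$m(\mathbf x)=\sum_{j=1}^n h(x_j),\qquad \mathcal H=\operatorname{span}\{1,h_1,\dots,h_K\}.$$

A *summary* is a continuous map $T:\Omega^n\to\mathbb R^d$. Given $\mathbf x$, next period's states $y_1,\dots,y_n$ are independent, and $y_j$ has density $p(\cdot\mid x_j,T(\mathbf x))$ on $\Omega$. Firms may thus react to the summary in any way. Other current variables, such as demand shifters or dominant firms' states, can be held fixed throughout.

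**Definition 1.** The summary $T$ is *sufficient for $h$* if the distribution of $m(\mathbf y)$ given $\mathbf x$ depends on $\mathbf x\in\Omega^n$ only through $T(\mathbf x)$. The moments are *closed* if $T=m$ is sufficient for $h$.

**Assumption 1.** The map $h$ is real analytic and injective, and $Dh$ has rank $I$ everywhere. The functions $1,h_1,\dots,h_K$ are linearly independent.

**Assumption 2.** For each value $\tau$ of the summary, $p(y\mid x,\tau)$ is positive and $C^\infty$ in $(x,y)\in\Omega^2$. For each $(x,\tau)$, the matrix $D_x\nabla_y\log p(y\mid x,\tau)$ is nonsingular for a dense set of $y$.

The last requirement expresses persistence. Some such requirement is needed, since all moments are closed if tomorrow's state does not depend on today's. It holds for $y=g(x,\tau)+\xi$ if $g$ is smooth in $x$ with $D_xg$ nonsingular, and $\xi$ has a smooth log density whose Hessian is nonsingular on a dense set. Normal, logistic and Student shocks qualify.

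We also use one of the following conditions.

**(a) Dispersion.** There is a nonempty open set $Y\subset\Omega$ with the following property. For each $y_0\in Y$, some $f\in\mathcal H$ vanishes at $y_0$, has a positive definite Hessian there, and has a positive infimum outside each neighborhood of $y_0$.

**(b) Tame scalar case.** We have $I=1$, and each nonconstant $f\in\mathcal H$ has finitely many critical points. The derivative $\partial_x\partial_y\log p$ never vanishes, and $\int_\Omega p(y\mid x,\tau)^2/|h'(y)|\,dy<\infty$ for all $(x,\tau)$.

Condition (a) holds if $\Omega$ is convex and $\mathcal H$ contains the coordinates and one function with a positive definite Hessian. For example, the moments may include $x$ and any one of $x^2$, $e^x$ or $\log x$. The first part of (b) holds for all sums of products of polynomials and exponentials $e^{cx}$ with $c$ real.

**Proposition 1 (Rank bound).** *Suppose Assumptions 1 and 2 hold, together with (a) or (b). If $K>I(I+3)/2$, every summary that is sufficient for $h$ has dimension $d\ge n$.*

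**Remark 1.** The idea is as follows. Above the threshold, some combination of the moment functions vanishes to third order at a point. A local limit of each firm's transform then has a zero, whose position shifts with the firm's state. The product of these transforms is constant on a level set of $T$, and no factor can cancel a zero of another. Each firm's state is therefore subject to its own restriction, which gives $n$ restrictions in total.

**Remark 2.** For $I=1$, the first $n$ power sums attain the bound. For $I>1$, the bound is optimal up to an additive constant. Give one coordinate an arbitrary transition and let the others be independent Gaussian autoregressions. Then $n+2(I-1)$ moments are closed.

Next, we describe the systems below the threshold. A *Jordan algebra* here means a linear space $\mathcal Q$ of real symmetric $I\times I$ matrices that contains the identity and is closed under squaring.

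**Proposition 2 (Classification).** *Suppose Assumptions 1 and 2 and condition (a) hold, with $n>I(I+3)$ and $K<n$. If the moments are closed, an analytic change of the firm-level state maps $\Omega$ onto an open set of full measure in $\mathbb R^I$, and the following hold in the new variable.*

*(i) For some Jordan algebra $\mathcal Q$,*

$$\mathcal H=\{c+b\cdot x+x^\top Qx:\ c\in\mathbb R,\ b\in\mathbb R^I,\ Q\in\mathcal Q\}.$$

*(ii) For almost every $\mathbf x$ and every $j$, there are $a$, $B$ and $\Sigma$ such that $p(\cdot\mid x,m(\mathbf x))=\mathcal N(a+Bx,\Sigma)$ for all $x$ near $x_j$, with*

$$\Sigma\in\mathcal Q,\qquad B^\top\mathcal QB=\mathcal Q. \tag{1}$$

*Conversely, suppose $\Omega=\mathbb R^I$, (i) holds, and $p(\cdot\mid x,m)=\mathcal N(a(m)+B(m)x,\Sigma(m))$ satisfies (1) for every $m$. Then the moments are closed for every $n$.*

For instance, $\mathcal Q$ may consist of the multiples of the identity ($K=I+1$), the diagonal matrices ($K=2I$), or all symmetric matrices ($K=I(I+3)/2$). The last case shows that the threshold in Proposition 1 is sharp.

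Call $x$ *compatible* with $m$ if it is some firm's state in an industry state with moments $m$.

**Proposition 3 (Scalar states).** *Let $I=1$ and $n\ge5$. Suppose Assumptions 1 and 2 hold and, if $K\ge2$, that (a) or (b) holds. If the moments are closed, one of the following is true.*

*(i) $K=1$. Taking $h(x)$ as the state, for each $m$ there are functions $\gamma_0,\gamma_1$ such that*

$$E[e^{iuy}\mid x,m]=\exp\{\gamma_0(u)+\gamma_1(u)x\}$$

*for all compatible $x$ and all $u$ near zero.*

*(ii) $K=2$. After a change of variables, $\Omega=\mathbb R$ and $\mathcal H=\operatorname{span}\{1,x,x^2\}$. For each $m$ with positive cross-sectional variance and all compatible $x$,*

$$y\sim\mathcal N\big(a(m)+b(m)x,\ \sigma^2(m)\big).$$

*(iii) $K\ge n$.*

**Example 1 (Productivity).** Let $y=\rho x+\xi$ satisfy Assumption 2, and let $n\ge5$. The mean is closed. If $\xi$ is not Gaussian, no list of fewer than $n$ analytic moments containing $\sum_jx_j$ and $\sum_jx_j^2$ is closed. Indeed, the change of variables in (ii) would have to be affine. If $\xi$ is Gaussian, those two moments are closed. Forecasting them jointly with $\sum_jx_j^3$, however, requires a summary of dimension $n$.

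With a continuum of firms and shocks with finite moments, the first $K$ power moments of this model are closed for every $K$. The obstruction is thus specific to finite industries, however large.

## 4 Game-theoretic Applications

### 4.1 Moment-based Markov equilibrium

Consider a symmetric investment game with $J$ firms and no entry or exit. In an MME, each firm's strategy depends on its own state and the industry moments $m$. With independent private shocks, the strategy induces a transition density $p(y\mid x,m)$.

**Definition 2.** An MME *admits exact beliefs* if the distribution of $(y_j,m(\mathbf y))$ given the industry state depends only on $(x_j,m)$.

If this holds and profits depend only on $(x_j,m)$, a firm's best-response problem is a Markov decision problem in $(x_j,m)$. An MME computed with that transition is then an MPE. If it fails, every perceived law of motion for $(x_j,m)$ is wrong at some industry state.

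Since $y_j$ is independent of the rivals' draws, Definition 2 says that, for each fixed $x_j$, the moments of the $n=J-1$ rivals are closed. Propositions 1 and 3 therefore give the following.

**Corollary 1.** *Suppose an MME with $K$ moments admits exact beliefs. Suppose its moments and transition satisfy Assumptions 1 and 2, and (a) or (b) if $K\ge2$. Then $K\le I(I+3)/2$ or $K\ge J-1$. If $I=1$, $J\ge6$ and $K<J-1$, the rivals' transitions have the exponential-affine or Gaussian form in Proposition 3.*

Hence, outside these two families, the count $J-1$ of Fukasawa (2023) cannot be lowered by any choice of moments satisfying the assumptions.

### 4.2 Two-step estimation

The second step of a two-step estimator evaluates discounted profits for many candidate profit functions, holding the estimated policies fixed. Let $P$ be the resulting Markov operator on industry states, and let $\beta\in(0,1)$ be the discount factor. Let $\mathcal B$ be the space of bounded measurable functions of $\mathbf x$ that depend only on $(x_j,m)$, with the supremum norm.

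**Proposition 4.** *Suppose the condition in Definition 2 fails. Then the set of $\pi\in\mathcal B$ whose value $\sum_{t\ge0}\beta^tP^t\pi$ belongs to $\mathcal B$ is a proper closed subspace of $\mathcal B$.*

Thus, even if policies and profits depend only on a few moments, values under those policies generically do not. Forward simulation of every firm's state, as in Bajari et al. (2007), avoids this problem. Simulation from an estimated law of motion for the moments does not.

### 4.3 Inclusive values in dynamic demand

Suppose the mean utilities $\delta_j$ of $n\ge5$ products follow independent copies of a nondegenerate Gaussian autoregression with coefficient $\rho\neq0$. Logit consumers need to forecast $\sum_je^{\delta_j}$. Can a few extra moments make the forecast exact?

Let the extra moments be sums of products of polynomials and real exponentials, so that (b) holds. Case (i) of Proposition 3 would make the conditional mean and variance of next period's $e^\delta$ affine in $v=e^\delta$. This is impossible, because they are proportional to $v^\rho$ and $v^{2\rho}$.

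In case (ii), the change of variables is monotone and maps a normal variable to a normal variable. It is therefore affine, which gives $e^\delta\notin\mathcal H$. Hence at least $n$ moments are required.

## 5 Conclusions

For smooth and persistent transitions, and under the stated conditions on the moments, exact aggregation has a gap. A closed system has at most $I(I+3)/2$ moments or at least as many moments as firms. With scalar states and at least five firms, the small systems arise only from exponential-affine and Gaussian transitions.

Two questions remain. One is the classification of multidimensional systems without a dispersion measure. The other is to characterize the profit functions for which moment-based strategies form an MPE even though beliefs are inexact.

## Appendix A Additional results

On a compact state space, as in Fukasawa (2023), or when firms can exit, even the exceptional families disappear under the conditions below.

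In this appendix we drop Assumptions 1 and 2. Let $\Omega\subset\mathbb R^I$ have nonempty interior, and let $h$ and $T$ be continuous. Write $\mu_{x,\tau}$ for the law of $h(y)$. Assume that, for each $\tau$, the map $x\mapsto\mu_{x,\tau}$ is injective and weakly continuous.

**Proposition 5.** *In either of the following cases, $d\ge nI$.*

*(i) $\Omega$ is compact, the support of $\mu_{x,\tau}$ does not depend on $x$, and $T$ is sufficient for $h$.*

*(ii) Firms exit independently with probabilities $q(x,\tau)\in(0,1)$ that are continuous in $x$, and $\mu_{x,\tau}$ is the law given survival. Entrants are independent of incumbents, their joint law depends only on $\tau$, and there is positive probability of no entry. The summary determines the joint law of next period's number of firms and moments.*

## Appendix B Proof

We use two standard results.

- **Dimension.** If $X$ is a compact metric space and all level sets of a continuous map $X\to\mathbb R^d$ have topological dimension at most $k$, then $\dim X\le d+k$ (Hurewicz and Wallman, 1941, Theorem VI 7). Also, a compact metric space of positive dimension contains a connected set with more than one point.
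- **Factorization.** The ring $\mathbb C[[t,\varepsilon]]$ and rings of complex Laurent polynomials in finitely many variables are unique factorization domains. A nonzero element therefore has finitely many divisors up to units.

When $\tau$ is fixed, we omit it and write $\ell(y,x)=\log p(y\mid x)$.

### B.1 Proof of Proposition 1

Suppose first that (a) holds. Fix $\tau$, a point $y_0\in Y$, and the associated function $f$, with Hessian $H$ at $y_0$. Choose $l\in\mathcal H^I$ with $l(y_0)=0$ and $Dl(y_0)=\mathrm{Id}$.

Let $\ell_r(w,x)$ be the term of degree $r$ in the Taylor series of $w\mapsto\ell(y_0+w,x)$. In particular,

$$\ell_1(w,x)=s(x)\cdot w,\qquad s(x)\equiv\nabla_y\ell(y_0,x).$$

Let $k\ge2$, and let $g\in\mathcal H$ satisfy $g(y_0+w)=G(w)+O(|w|^{k+1})$, where $G$ is a homogeneous polynomial of degree $k$, possibly zero. For $z\in\mathbb R^I$ and $\varepsilon>0$, define

$$\Phi_x(z,\varepsilon)=\varepsilon^{-I}\int_\Omega\exp\Big(-\frac{f(y)}{\varepsilon^2}+\frac{iz\cdot l(y)}{\varepsilon}+\frac{ig(y)}{\varepsilon^k}\Big)p(y\mid x)\,dy.$$

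**Lemma 1.** *As $\varepsilon\downarrow0$, $\Phi_x$ has the asymptotic expansion $p(y_0\mid x)U_x(z,\varepsilon)$, where*

$$U_x=\int_{\mathbb R^I}e^{-w^\top Hw/2+iz\cdot w+iG(w)}\exp\Big(\sum_{r\ge1}\varepsilon^r[\psi_r(w,z)+\ell_r(w,x)]\Big)dw \tag{2}$$

*is read as a formal power series in $\varepsilon$. The $\psi_r$ are polynomials that do not depend on $x$, and the coefficients of $U_x$ are entire in $z$. If $T$ is sufficient, both $\prod_jp(y_0\mid x_j)$ and $\prod_jU_{x_j}$ are constant on $\{T=\tau\}$.*

*Proof.* Choose $\delta,c>0$ such that the ball $|y-y_0|\le\delta$ lies in $\Omega$ and $f(y)\ge c|y-y_0|^2$ on it. By (a), the integral outside this ball is smaller than every power of $\varepsilon$.

Inside the ball, substitute $y=y_0+\varepsilon w$. The resulting integrand extends smoothly to $\varepsilon=0$. For $|\varepsilon w|\le\delta$, each of its $\varepsilon$-derivatives is bounded by $e^{-c|w|^2}$ times a polynomial in $|w|$. Taylor's theorem in $\varepsilon$ gives (2), with $\psi_r$ collecting the higher Taylor terms of $f$, $l$ and $g$. Gaussian decay makes each coefficient entire in $z$.

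Since $f,l,g$ have components in $\mathcal H$, independence shows that $\prod_j\Phi_{x_j}$ is the expectation of a bounded function of $m(\mathbf y)$. It is therefore constant on $\{T=\tau\}$, and so is its expansion. This identity extends from real to complex $z$.

The leading coefficient of the product is $F(z)^n\prod_jp(y_0\mid x_j)$, where

$$F(z)=\int_{\mathbb R^I} e^{-w^\top Hw/2+iz\cdot w+iG(w)}\,dw.$$

As $F\not\equiv0$, both products in the statement are constant. ∎

**Lemma 2.** *Suppose $T$ is sufficient and some nonzero $g\in\mathcal H$ vanishes at $y_0\in Y$ together with its first and second derivatives. Then there is a nonzero $v\in\mathbb R^I$ such that, for each $j$, $v\cdot s(x_j)$ takes finitely many values on $\{T=\tau\}$.*

*Proof.* By analyticity, $g$ has a nonzero leading term $G$ of some degree $k\ge3$. Apply Lemma 1 with this $g$.

We first show that $F$ has a zero in $\mathbb C^I$. Otherwise $F=e^{\chi}$ with $\chi$ entire. The bound $|F(z)|\le Ce^{C|z|^2}$ and Hadamard's theorem, applied on lines through the origin, show that $\chi$ is a polynomial of degree at most two. Since $F$ decays on $\mathbb R^I$, it is a complex Gaussian, and so is its inverse Fourier transform. This contradicts $k\ge3$.

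Take a zero $z_0$, and a vector $e\in\mathbb C^I$ such that $F(z_0+te)\not\equiv0$. Define

$$\nu=\operatorname*{Res}_{t=0}\frac{\nabla F(z_0+te)}{F(z_0+te)}\in\mathbb C^I.$$

Then $\nu\ne0$, because $\nu\cdot e$ is the order of the zero at $t=0$.

Regard $u_x=U_x(z_0+te,\varepsilon)$ as an element of $\mathbb C[[t,\varepsilon]]$. For a series $u=u^{(0)}(t)+\varepsilon u^{(1)}(t)+\cdots$ with $u^{(0)}\ne0$, set

$$\varrho(u)=\operatorname*{Res}_{t=0}\frac{u^{(1)}(t)}{u^{(0)}(t)}.$$

This functional turns products into sums and vanishes on units. It therefore depends on $u$ only up to units.

On $\{T=\tau\}$, each $u_{x_j}$ divides the fixed nonzero series $\prod_ju_{x_j}$. Hence $\varrho(u_{x_j})$ takes finitely many values there.

By (2), the coefficient of $\varepsilon$ in $U_x$ is $-i\,s(x)\cdot\nabla F$ plus a function that does not depend on $x$. Thus

$$\varrho(u_x)=\text{constant}-i\,\nu\cdot s(x).$$

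Since $s$ is real, we can take $v$ to be whichever of $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ is nonzero. ∎

*Proof of Proposition 1 under (a).* Vanishing at a point together with first and second derivatives imposes $1+I(I+3)/2$ linear conditions. This is less than $\dim\mathcal H=K+1$, so Lemma 2 applies at every $y_0\in Y$.

Take any $\mathbf x^*\in\{T=\tau\}$. A finite intersection of open dense sets meets $Y$, so Assumption 2 gives $y_0\in Y$ with $Ds(x_j^*)$ nonsingular for every $j$. The $n$ functions $v\cdot s(x_j)$ then have independent differentials near $\mathbf x^*$.

By Lemma 2, the level set lies locally in finitely many submanifolds of dimension $n(I-1)$. Applying the dimension theorem to a closed cube in $\Omega^n$ gives $nI\le d+n(I-1)$. Hence $d\ge n$. ∎

Under (b), Proposition 1 follows from the next lemma.

**Lemma 3.** *Suppose (b) holds, $K\ge2$, and a summary with $d<n$ is sufficient. Then $K=2$ and (a) holds.*

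*Proof.* By the dimension theorem, some level set of $T$ is infinite. Choose countably many industry states in it such that one firm's state, say $x_1$, takes infinitely many values.

We claim that no function $u\cdot h'$ changes sign twice. Otherwise this happens for all $u$ in a bounded open box $O\subset\mathbb R^K$. Since $h'\ne0$, Sard's theorem shows that, for almost every $u\in O$, all zeros of $u\cdot h'$ are simple. Denote them by $\eta_1,\dots,\eta_r$, where $2\le r<\infty$.

Let $\varphi_x(u)=\int e^{iu\cdot h(y)}p(y\mid x)\,dy$. We show that, for fixed $x$ and $v\in\mathbb R^K$, as $\lambda\to\infty$,

$$\lambda^{1/2}\varphi_x(\lambda u+v)-\sum_{k=1}^r c_k\,p(\eta_k\mid x)\,e^{i(\lambda u+v)\cdot h(\eta_k)}\to0 \tag{3}$$

in measure on $O$. Here $c_k=e^{\pm i\pi/4}(2\pi/|u\cdot h''(\eta_k)|)^{1/2}$, with the sign of $u\cdot h''(\eta_k)$.

Let $\kappa:\Omega\to[0,1]$ be a smooth cutoff with compact support. With $\kappa p$ in place of $p$, (3) holds for almost every $u$ by the stationary phase formula. As $\{\kappa=1\}$ increases to $\Omega$, the set of $u$ with some $\eta_k\notin\{\kappa=1\}$ has measure tending to zero.

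For the remainder, note that the functions $h_a'\pm h_b'$ with $a\ne b$ have finitely many zeros. Thus $\Omega$ splits into finitely many intervals, on each of which some $h_a$ is monotone with $|h_a'|\ge|h'|/\sqrt K$. On each interval, change variables to $h_a(y)$ and apply Plancherel's theorem in $u_a$. This gives

$$\lambda\int_O\Big|\int e^{i(\lambda u+v)\cdot h}(1-\kappa)p\,dy\Big|^2du\le C\int\frac{(1-\kappa)^2p^2}{|h'|}\,dy,$$

with $C$ independent of $\lambda$ and $\kappa$. The right side tends to zero by (b), which proves (3).

By a diagonal argument, along some sequence $\lambda\to\infty$, (3) holds for almost every $u$, all rational $v$, and all firm states occurring in the chosen industry states. Fix such a $u$. Pass to a subsequence along which $e^{i\lambda u\cdot h(\eta_k)}\to\omega_k$ for each $k$. Then

$$\lambda^{1/2}\varphi_x(\lambda u+v)\to E_x(v)\equiv\sum_kc_k\omega_k\,p(\eta_k\mid x)\,e^{iv\cdot h(\eta_k)}.$$

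By sufficiency and continuity in $v$, the function $\prod_jE_{x_j}$ is the same at all the chosen industry states.

The distinct vectors $h(\eta_k)$ generate a free abelian group of finite rank. The exponentials with frequencies in this group span a Laurent polynomial ring, whose units are nonzero multiples of single exponentials. Hence $E_{x_1}$ takes finitely many values up to units. All the $E_x$ have the same finite set of frequencies, so it takes finitely many values up to scalars.

It follows that $p(\eta_1\mid x_1)/p(\eta_2\mid x_1)$ takes finitely many values. But this ratio is strictly monotone in $x_1$, since $\partial_x\partial_y\ell$ has constant sign. This contradiction proves the claim.

If $K\ge3$, there are three points at which the vectors $h'$ are linearly independent. Some $u\cdot h'$ has alternating signs at these points, contrary to the claim. Thus $K=2$.

By Assumption 1, $h'$ and $h''$ are linearly independent on a nonempty open set $Y$. For $y_0\in Y$, choose $u$ with $u\cdot h'(y_0)=0<u\cdot h''(y_0)$. By the claim, $f=u\cdot(h-h(y_0))$ is strictly decreasing to the left of $y_0$ and strictly increasing to the right. This gives (a). ∎

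### B.2 Proof of Proposition 2

Fix a value $m$ of the moments. Call $x$ *regular* if there is an industry state with $x_1=x$ and moments $m$ in which the other firms split into two groups, with the sum of $h$ over each group having a derivative of rank $K$. The set $\Omega_m$ of regular states is open, by the implicit function theorem.

By Assumption 1, the columns of $Dh(x)$ span $\mathbb R^K$ as $x$ ranges over any nonempty open set. Some group of $K$ firms therefore has rank $K$, and by analyticity almost every such group does. Consequently, if $n\ge2K+1$, then at almost every industry state all firms' states are regular.

**Lemma 4.** *Let $L$ be a continuous complex function on the states compatible with $m$. Suppose $\sum_jL(x_j)$ is constant on $\{m(\mathbf x)=m\}$. Then, on each component of $\Omega_m$, the real and imaginary parts of $L$ agree with elements of $\mathcal H$.*

*Proof.* Let $x^*$ be regular. For each of the two groups and each small $b\in\mathbb R^K$, choose states, depending smoothly on $b$, that raise the group's sum of $h$ by $b$. Let $L_1(b)$ and $L_2(b)$ be the resulting sums of $L$.

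With $\Delta(x)=h(x)-h(x^*)$, the quantity $L(x)+L_1(-b)+L_2(b-\Delta(x))$ is constant for $(x,b)$ near $(x^*,0)$. Subtracting its value at $(x^*,b)$ gives

$$L(x)-L(x^*)=L_2(b)-L_2(b-\Delta(x)).$$

Convolution in $b$ preserves this identity on a smaller neighborhood, so we may assume $L_2$ is smooth. Differentiating in $b$ and then in $x$ gives $D^2L_2(b')Dh(x)=0$ for all $(x,b')$ near $(x^*,0)$.

By the spanning property, $L_2$ is affine near zero. Hence $L$ is affine in $h$ near $x^*$. These local representations agree on a component, because $h$ is analytic. ∎

*Proof of Proposition 2.* Proposition 1 gives $K\le I(I+3)/2$, so $n\ge2K+1$.

**Step 1: the moments are quadratic.** Take $\mathbf x^*$ at which firms $2,\dots,n$ split into two groups of rank $K$, and fix $m=m(\mathbf x^*)$. Choose $y_0\in Y$ with every $Ds(x_j^*)$ nonsingular. After a linear change of variables, assume $H=\mathrm{Id}$.

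Near $\mathbf x^*$, the level set is a manifold of dimension $nI-K>n(I-1)$. The conclusion of Lemma 2 therefore fails. Thus no nonzero element of $\mathcal H$ vanishes at $y_0$ together with its first and second derivatives.

Let $\mathcal A$ be the space of Hessians at $y_0$ of those $g\in\mathcal H$ with $g(y_0)=0$ and $\nabla g(y_0)=0$. We have shown that $\dim\mathcal A=K-I$. Also, $\mathrm{Id}\in\mathcal A$.

Let $W\subset\Omega_m$ be a connected open neighborhood of $x_1^*$ on which $s$ is a diffeomorphism onto its image. By Lemmas 1 and 4, $\ell(y,\cdot)\in\mathcal H|_W$ for every $y\in Y$. As $\mathcal H|_W$ is finite-dimensional, it also contains all $y$-derivatives at $y_0$. In particular, it contains the components of $s$ and the coefficients of $\ell_2$.

Now apply Lemma 1 with $z=0$, $k=2$ and $G(w)=\theta\,w^\top Aw/2$, where $A\in\mathcal A$ and $\theta\in\mathbb R$. The leading coefficient $F(0)$ is a nonzero Gaussian integral. The normalized Gaussian weight has mean zero and second moments $(\mathrm{Id}-i\theta A)^{-1}$. By (2), the coefficient of $\varepsilon^2$ in the formal series $\log(U_x/F(0))$ is

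$$\tfrac12\,s(x)^\top(\mathrm{Id}-i\theta A)^{-1}s(x) \tag{4}$$

plus an affine function of $s(x)$ and the coefficients of $\ell_2(\cdot,x)$.

The sum of this coefficient over firms is constant on the level set. By Lemma 4, the real and imaginary parts of (4) belong to $\mathcal H|_W$. Define

$$\mathcal Q=\{Q=Q^\top:\ s^\top Qs\in\mathcal H|_W\}.$$

Differentiating (4) once and twice at $\theta=0$ shows that $A\in\mathcal Q$ and $A^2\in\mathcal Q$ for every $A\in\mathcal A$.

Since $s(W)$ is open, $1+I+\dim\mathcal Q\le K+1$. Comparing dimensions gives $\mathcal Q=\mathcal A$, so $\mathcal Q$ is a Jordan algebra. It also shows that $\mathcal H|_W$ is spanned by $1$, the components of $s$, and the functions $s^\top Qs$ with $Q\in\mathcal Q$.

Let $S\in\mathcal H^I$ extend $s|_W$. By analyticity, the same description of $\mathcal H$ holds on all of $\Omega$, with $S$ in place of $s$. Since $h$ is a polynomial function of $S$, Assumption 1 implies that $S$ is injective with a nonsingular derivative. Take $S$ as the new state variable. This proves (i), and preserves Assumptions 1 and 2.

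**Step 2: the transition is Gaussian.** Fix any $m$ and any component $W$ of $\Omega_m$. For $z\in\mathbb R^I$ and positive definite $A\in\mathcal Q$, let

$$\Lambda(x;z,A)=\log\int e^{z\cdot y-y^\top Ay/2}\,p(y\mid x)\,dy.$$

This function is continuous in $x$ by Scheffé's lemma, and its sum over firms is constant on the level set. By Lemma 4, it belongs to $\mathcal H|_W$. It is thus a polynomial of degree at most two in $x$. Its coefficients are smooth in $(z,A)$, by interpolation at finitely many $x$.

For $A=\lambda\,\mathrm{Id}$, differentiation under the integral gives

$$-2\,\partial_\lambda\Lambda-\operatorname{tr}D_z^2\Lambda=|\nabla_z\Lambda|^2. \tag{5}$$

The left side has degree at most two in $x$. Hence $\nabla_z\Lambda$ is affine in $x$, say

$$\nabla_z\Lambda=\alpha(z,\lambda)+B(z,\lambda)x.$$

The quadratic part of $\Lambda$ therefore does not depend on $z$. Comparing quadratic parts in (5) shows that $|B(z,\lambda)\xi|$ does not depend on $z$, for each $\xi\in\mathbb R^I$.

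The field $z\mapsto B(z,\lambda)\xi$ is a smooth gradient of constant length on $\mathbb R^I$. Such a field is constant. Indeed, if it is nonzero, its integral curves are complete straight lines, along which its symmetric derivative $Z$ satisfies $Z'=-Z^2$. The only symmetric solution defined for all times is zero. Thus $B(z,\lambda)=B_\lambda$.

Let $p_\lambda(y\mid x)$ be the density proportional to $e^{-\lambda|y|^2/2}p(y\mid x)$. We have shown that, under $p_\lambda$, the law of $y-B_\lambda x$ does not depend on $x\in W$. By continuity,

$$p_\lambda(y+B_\lambda\delta\mid x+\delta)=p_\lambda(y\mid x)$$

for $y\in\Omega$ and small $\delta$. Take logarithms, differentiate in $\delta$ at zero, and then differentiate in $y$. With $N=D_y^2\ell$ and $M=D_x\nabla_y\ell$, we obtain

$$(N-\lambda\,\mathrm{Id})B_\lambda=-M\quad\text{on }\Omega\times W.$$

Since $M$ is nonsingular somewhere, $B_\lambda$ is invertible. The equations for $\lambda=1,2$ give $(N-\mathrm{Id})(B_2-B_1)=B_2$. Hence $B_2-B_1$ is invertible, and both $N$ and $M$ are constant.

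The density $p_1(\cdot\mid x)$ is positive exactly on $\Omega$, and $B_1$ is invertible. So $\Omega$ is invariant, up to null sets, under all small translations, and therefore has full measure. Integrability makes $N$ negative definite. Thus $p(\cdot\mid x)=\mathcal N(a+Bx,\Sigma)$ for $x\in W$, where $\Sigma=-N^{-1}$ and $B=\Sigma M$ is invertible.

**Step 3: the restrictions (1).** For a Gaussian transition, the quadratic part of $\Lambda$ is $-\frac12x^\top B^\top(A^{-1}+\Sigma)^{-1}Bx$. Hence

$$B^\top(A^{-1}+\Sigma)^{-1}B\in\mathcal Q\quad\text{for all positive definite }A\in\mathcal Q. \tag{6}$$

Replace $A$ by $\theta A$, divide by $\theta$, and let $\theta\downarrow0$. This gives $B^\top AB\in\mathcal Q$. Positive definite elements span $\mathcal Q$ and $B$ is invertible, so $B^\top\mathcal QB=\mathcal Q$.

Then (6) gives $(\mathrm{Id}+\Sigma)^{-1}\in\mathcal Q$. A Jordan algebra contains all powers of its elements, and so contains their inverses by the Cayley–Hamilton theorem. Therefore $\Sigma\in\mathcal Q$. This proves the conclusion of (ii) near every regular state, and hence (ii).

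Conversely, (1) implies (6), so $\Lambda(\cdot\,;z,A)\in\mathcal H$ for each $m$. The Laplace transform of $m(\mathbf y)$ is then finite and a function of $m(\mathbf x)$ on a nonempty open subset of $\mathbb R^K$. This determines the law of $m(\mathbf y)$. ∎

### B.3 Proof of Proposition 3

*Proof.* Suppose $K=1$, and take $h(x)$ as the state. Each level set is convex. The compatible states form an open interval, and all of them are regular.

For $u$ near zero, the common value of $\prod_jE[e^{iuy}\mid x_j,m]$ on the level set is nonzero. Hence $E[e^{iuy}\mid x,m]$ has a continuous logarithm $L(x)$ on the interval. The sum $\sum_jL(x_j)$ is continuous and has a constant exponential on the connected level set, so it is constant. Lemma 4 gives (i).

Suppose $2\le K<n$. By Lemma 3, we may assume (a). Propositions 1 and 2 give $K=2$ and, in a new variable, $\mathcal H=\operatorname{span}\{1,x,x^2\}$. Moreover $\Omega=\mathbb R$, as it is an interval of full measure.

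If $m$ has positive variance, the compatible states form a closed interval. At an interior point, the remaining $n-1\ge4$ firms have positive variance. An affine transformation of distinct numbers gives them distinct states with the required mean and variance. Any two of them have rank two, so the point is regular.

By Step 2 of Appendix B.2, the transition is $\mathcal N(a+bx,\sigma^2)$ throughout the interior, with common parameters. Continuity extends this to the endpoints. ∎

### B.4 Proof of Proposition 4

*Proof.* Let $R=(\mathrm{Id}-\beta P)^{-1}$. The set $\{\pi\in\mathcal B:R\pi\in\mathcal B\}$ is a closed subspace. Suppose it is all of $\mathcal B$.

With $c=1-\beta^2$, we have $\mathrm{Id}-cR=\beta(\beta\,\mathrm{Id}-P)R$. This operator has spectral radius at most $\beta$, because $\|P\|\le1$ and $|\beta-\zeta|\le|1-\beta\zeta|$ for $|\zeta|\le1$. Therefore

$$\mathrm{Id}-\beta P=c\sum_{k\ge0}(\mathrm{Id}-cR)^k$$

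in operator norm. The right side preserves $\mathcal B$, so $P$ does too. Applying this to indicator functions gives the condition in Definition 2, a contradiction. ∎

### B.5 Proof of Proposition 5

*Proof.* Suppose $d<nI$. By the dimension results, some level set $\{T=\tau\}$ contains a connected set $C$ with more than one point. We show that each $\mu_{x_j}$ is constant on $C$, which contradicts injectivity.

(i) Fix $u\in\mathbb R^K$, and let $L_x(t)=\int e^{t\,u\cdot\eta}\,\mu_x(d\eta)$. This function is entire of exponential type in $t$, and jointly continuous in $(x,t)$.

The product $\prod_jL_{x_j}$ is constant on $C$, so the zeros of each factor lie in a fixed discrete set. By Rouché's theorem, the multiplicity at each point of this set is locally constant on $C$, and hence constant.

By Hadamard's theorem, two values of $L_{x_j}$ on $C$ differ by a factor $e^{ct}$ with $c$ real. The corresponding laws of $u\cdot h(y)$ are thus translates of each other. They have the same compact support, so $c=0$. As $u$ is arbitrary, $\mu_{x_j}$ is constant on $C$.

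(ii) Let $n'$ and $m'$ be next period's number of firms and moments. Write $q_j=q(x_j,\tau)$, and let $\varphi_x$ be the characteristic function of $\mu_x$. The transform $E[\zeta^{n'}e^{iu\cdot m'}]$ equals

$$\prod_j\big[q_j+(1-q_j)\,\zeta\,\varphi_{x_j}(u)\big]$$

times an entry factor. The entry factor depends on $\mathbf x$ only through $\tau$ and is nonzero near $\zeta=0$. The displayed polynomial in $\zeta$ is therefore constant on $C$.

Its roots confine each number $(1-q_j)\varphi_{x_j}(u)/q_j$ to a finite set. By continuity, each such number is constant on $C$. Taking $u=0$ shows that $q_j$ is constant, and then so is $\mu_{x_j}$. ∎

## References

Bajari, P., Benkard, C. L., and Levin, J. (2007). Estimating dynamic models of imperfect competition. *Econometrica*, 75(5):1331–1370.

Chen, L., Filipović, D., and Poor, H. V. (2004). Quadratic term structure models for risk-free and defaultable rates. *Mathematical Finance*, 14(4):515–536.

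Cuchiero, C., Keller-Ressel, M., Mayerhofer, E., and Teichmann, J. (2016). Affine processes on symmetric cones. *Journal of Theoretical Probability*, 29:359–422.

Darolles, S., Gourieroux, C., and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. *Journal of Time Series Analysis*, 27(4):477–503.

Duffie, D., Filipović, D., and Schachermayer, W. (2003). Affine processes and applications in finance. *Annals of Applied Probability*, 13(3):984–1053.

Filipović, D. (2002). Separable term structures and the maximal degree problem. *Mathematical Finance*, 12(4):341–349.

Fukasawa, T. (2023). The use of symmetry for models with variable-size variables. arXiv preprint.

Gorman, W. M. (1981). Some Engel curves. In Deaton, A., editor, *Essays in the Theory and Measurement of Consumer Behaviour*. Cambridge University Press.

Gowrisankaran, G. and Rysman, M. (2012). Dynamics of consumer demand for new durable goods. *Journal of Political Economy*, 120(6):1173–1219.

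Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Ifrach, B. and Weintraub, G. Y. (2017). A framework for dynamic oligopoly in concentrated industries. *Review of Economic Studies*, 84(3):1106–1150.

Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. *Annals of Statistics*, 16(1):302–322.

Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society*, 39(3):399–409.

Krühner, P. and Larsson, M. (2018). Affine processes with compact state space. *Electronic Journal of Probability*, 23.

Krusell, P. and Smith, A. A. (1998). Income and wealth heterogeneity in the macroeconomy. *Journal of Political Economy*, 106(5):867–896.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society.

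Seely, J. (1971). Quadratic subspaces and completeness. *Annals of Mathematical Statistics*, 42(2):710–721.

Spreij, P. and Veerman, E. (2012). Affine diffusions with non-canonical state space. *Stochastic Analysis and Applications*, 30(4):605–641.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. (2022). Universal approximation of functions on sets. *Journal of Machine Learning Research*, 23(151):1–56.
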